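# ON THE TOLERANCES THAT MAKE THE RESTRICTIVE MONOTONICITY TEST GLOBALLY CONVERGENT, AND ON ITS SHORTEST CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract** The restrictive monotonicity test of Bock, Kostina and Schlöder is known to exclude two-cycles of the damped Newton method if its tolerance is small enough. We study its exact form, in the Euclidean norm, with tolerances $\eta_k\in\,]0,1[$ prescribed in advance. For each $n\ge2$ we determine all tolerance sequences that give convergence for every $C^2$ diffeomorphism of $R^n$ and every initial guess. The sequence $1/(2k+2)$ is one of them, and no constant sequence is. For a constant tolerance $\eta$ and $n\ge4$, the shortest possible cycle has length $(2/\eta)\ln(1/\eta)+O(1/\eta)$. The practical version of the test accepts a two-cycle for every tolerance.

## 1. INTRODUCTION

Stepsize strategies based on natural level functions allow long Newton steps in ill-conditioned problems. They change the merit function in every iteration, however, so descent does not imply convergence. Bock, Kostina and Schlöder [3] proposed the "restrictive monotonicity test" (RMT) and proved that a suitable tolerance rules out cycles of length two. They left open whether the test gives global convergence, and whether its inexpensive practical version excludes cycles.

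This paper answers both questions. For the exact test and diffeomorphisms of $R^n$, $n\ge 2$, we give a necessary and sufficient condition on the tolerances for global convergence. The condition involves no constant of the problem. For constant tolerances we replace the exclusion of two-cycles by a lower bound on the length of all cycles. As the tolerance tends to zero, this bound is asymptotically exact for $n\ge4$, and exact up to a factor of two for $n=2,3$. An explicit two-cycle for the practical test closes the paper.

## 2. DAMPED NEWTON METHODS AND THE RMT

Let $D\subset R^n$ be open and $F:D\to R^n$ be twice continuously differentiable, with Jacobian $J$. The damped Newton method for $F(x)=0$ is

$$x^{k+1}=x^k+t_k\Delta x^k,\qquad \Delta x^k=-J_k^{-1}F(x^k),\qquad t_k\in\,]0,1],\tag{1}$$

where $J_k=J(x^k)$. All norms are Euclidean, $\operatorname{cond}M=\|M\|\,\|M^{-1}\|$, and "smooth" means $C^\infty$. Put

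$$h(x,d):=\sup_{0<s\le1}\frac{\|J(x)^{-1}J(x+sd)-I\|}{s}.$$

In the notation of [3], $h(x^k,t\Delta x^k)=t\,\omega_1(t)\|\Delta x^k\|$. The RMT with tolerance $\eta_k$ selects

$$t_k=\max\{t\in\,]0,1]\ :\ h(x^k,t\Delta x^k)\le\eta_k\},\tag{2}$$

where the segment is required to lie in $D$. For constant $\eta_k$ this is test (7) of [3]. The function $\omega_1$ is continuous and nondecreasing. Hence any $t\le1$ with $h(x^k,t\Delta x^k)=\eta_k$ is the stepsize (2).

### 2.1. NATURAL LEVEL FUNCTIONS

The natural level function $\|J_k^{-1}F(x)\|^2$ is due to Deuflhard [5]. Ascher and Osborne [1] showed that a line search on it can cycle. Lemmas 4–6 of [3] show that (2) has no two-cycles for a constant tolerance $\eta<(\sqrt{17}-3)/2\approx0.56$.

Two established routes lead to global convergence. One can enforce descent of a fixed level function $\|AF(x)\|^2$, in which case the guaranteed stepsizes depend on $\operatorname{cond}(AJ_k)$, see Deuflhard [6, Chapter 3]. Or one can follow the Newton path closely. Potschka's backward step control [9], [10] does so, also for inexact methods in infinite dimensions, and converges if its tolerance lies below a threshold that depends on the problem. We are not aware of earlier results on problem-independent tolerances for (2), or on the length of its cycles.

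Our starting point is the following estimate. It is a form of Deuflhard's bound for general level functions and of Lemmas 4 and 5 of [3].

**Lemma 1 (one step)** *Let $\Delta x=-J(x)^{-1}F(x)$, $t\in\,]0,1]$ and $h(x,t\Delta x)\le\eta<1$. Then*

$$\operatorname{cond}\big(J(x)^{-1}J(x+t\Delta x)\big)\le\frac{1+\eta}{1-\eta},\tag{3}$$

*and for every nonsingular $A$ and $0\le s\le t$*

$$\|AF(x+s\Delta x)\|\le\Big(1-s+\frac{s\eta}{2}\operatorname{cond}(AJ(x))\Big)\|AF(x)\|.\tag{4}$$

**Proof.** The matrix $E(s)=J(x)^{-1}J(x+s\Delta x)-I$ satisfies $\|E(s)\|\le\eta s/t$. This gives (3). For (4), use

$$AF(x+s\Delta x)=(1-s)AF(x)+AJ(x)\int_0^sE(\sigma)\Delta x\,d\sigma$$

together with $\|\Delta x\|\le\|(AJ(x))^{-1}\|\,\|AF(x)\|$ and $s^2/t\le s$. □

## 3. GLOBAL CONVERGENCE

For tolerances $\eta_k\in\,]0,1[$ define

$$P_k:=\prod_{j=0}^{k-1}\frac{1+\eta_j}{1-\eta_j}.$$

**Theorem 1 (globally convergent tolerances)** *Let $n\ge2$ and $\eta_k\in\,]0,1[$. The following statements are equivalent.*

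*(i) For every $C^2$ diffeomorphism $F$ of $R^n$ and every $x^0$, the iterates (1), (2) converge to the zero of $F$.*

*(ii) The tolerances satisfy*

$$\sum_k\eta_k=\infty\qquad\text{and}\qquad\sup_k\,\eta_kP_k<\infty.\tag{5}$$

Necessity is proved in Section 4. Sufficiency follows from a lemma that needs only one compact level set.

**Lemma 2 (descent of the initial natural level function)** *Let $J_0$ be nonsingular, and let $\Omega$ be the connected component of*

$$\{x\in D:\ \|J_0^{-1}F(x)\|\le\|\Delta x^0\|\}$$

*that contains $x^0$. Assume that $\Omega$ is compact, that $J$ is nonsingular on $\Omega$, that $\sum\eta_k=\infty$, and that $\eta_kP_k\le1$ for all $k$. Then:*

- *the iterates (1), (2) are well defined, stay in $\Omega$ and converge to a zero of $F$;*
- *the numbers $r_k=\|J_0^{-1}F(x^k)\|$ satisfy $r_{k+1}\le(1-t_k/2)\,r_k$;*
- *if also $\eta_{k+1}\ge\eta_k/2$ for all $k$, then $t_k=1$ for all large $k$, and convergence is quadratic.*

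**Proof.** Suppose $x^k\in\Omega$ and $\operatorname{cond}(J_0^{-1}J_k)\le P_k$, as is true for $k=0$. Small $t$ pass the test in (2). If $t$ passes, then (4) gives

$$\|J_0^{-1}F(x^k+s\Delta x^k)\|\le(1-s/2)\,r_k,\qquad 0\le s\le t,$$

so the whole segment lies in $\Omega$. By compactness and continuity, the supremum of these $t$ passes as well. Thus $t_k$ exists, $x^{k+1}\in\Omega$, and the descent inequality holds. Estimate (3) completes the induction.

Since $J^{-1}$ and the derivative of $J$ are bounded on $\Omega$, there is $c>0$ with

$$\|\Delta x^k\|\le c\,r_k,\qquad h(x^k,t_k\Delta x^k)\le c\,t_kr_k.$$

If $t_k<1$, the test holds with equality because $D$ is open. Hence

$$t_k<1\quad\Longrightarrow\quad\eta_k\le c\,t_kr_k.\tag{6}$$

The descent inequality gives $\sum t_kr_k\le2r_0$. Therefore $\sum\|x^{k+1}-x^k\|<\infty$, and the iterates converge.

By (6), $t_kr_k\ge\min(r_k,\eta_k/c)$. Since $\sum\eta_k=\infty$, we must have $r_k<\eta_k/c$ infinitely often. At each such index the step is full, again by (6), and $r_{k+1}\le r_k/2$. Hence $r_k\to0$.

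If $\eta_{k+1}\ge\eta_k/2$, the inequality $r_k<\eta_k/c$ passes from $k$ to $k+1$. All later steps are then full, and the classical local theory applies. □

**Proof of Theorem 1, (ii) ⇒ (i).** The iterates exist, since $J$ is nonsingular everywhere. By (5), $P_k\to\infty$, so there is an index $j$ with $\eta_kP_k/P_j\le1$ for all $k\ge j$. The level sets of $\|J_j^{-1}F\|$ are compact, because $F$ is a homeomorphism of $R^n$. Apply Lemma 2 to the iteration started at $x^j$ with tolerances $\eta_j,\eta_{j+1},\dots$ □

Three consequences may be noted.

1. For $\eta_k=1/(2k+2)$ the product telescopes to $P_k=2k+1$, and all assumptions of Lemma 2 on the tolerances hold. This sequence starts with the value $1/2$ used in Lemma 6 of [3].
2. For $\eta_k=c/(k+k_0)$ with $0<c<k_0$, the product $P_k$ has exact order $k^{2c}$. So (i) holds if and only if $c\le1/2$.
3. No constant tolerance satisfies (5), however small it is.

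## 4. DIVERGENCE FOR ALL OTHER TOLERANCES

It suffices to give counterexamples for $n=2$. Further components $F_i(x)=x_i$, started at zero, change neither the iterates nor $h$.

**Example (summable tolerances)** Let $\sum\eta_k<\infty$ and $F(x)=(\sinh x_1,x_2)$. For a step $d$ along the first axis, letting $s\to0$ gives $h(x,d)\ge\|d\|\tanh x_1$. While $x_1\ge1$, step $k$ therefore has length at most $2\eta_k$. The iterates starting at $(1+2\sum\eta_k,\,0)$ never leave the half-plane $x_1\ge1$.

For unbounded $\eta_kP_k$ we prescribe $F$ and $J$ along a straight line and let the iterates run along it. The first lemma extends such data to the plane.

**Lemma 3 (extension from a line)** *Let $a,p,g$ be smooth functions on $R$ with $a>0$ and $g'<0$. Assume that $\kappa=\frac14\operatorname{arsinh}p-g$ has a positive derivative and maps $R$ onto $R$. Then there is a smooth diffeomorphism $F(u,z)$ of $R^2$ with*

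$$F(0,z)=(p(z),g(z)),\qquad\partial_uF(0,z)=(a(z),0).$$

**Proof.** The map

$$\Phi(w,z)=\Big(p(z)+w,\ \tfrac14\operatorname{arsinh}(p(z)+w)-\kappa(z)\Big)$$

is a diffeomorphism, since one can solve smoothly first for $z$ and then for $w$. It satisfies $\Phi(0,z)=(p,g)$ and $\partial_w\Phi(0,z)=(1,\varepsilon)$, where $\varepsilon=1/(4\sqrt{1+p^2})$. Put $\lambda=-ag'/\kappa'>0$ and $\mu=a\varepsilon/\kappa'$. From $\kappa'=\varepsilon p'-g'$ we get

$$\lambda\,(1,\varepsilon)+\mu\,(p',g')=(a,0).$$

Let $Z(u,z)$ be the value at time one of the solution of $\dot\zeta=\arctan(u\mu(\zeta))$, $\zeta(0)=z$. The right hand side is smooth and bounded, so $(u,z)\mapsto(u,Z)$ is a diffeomorphism. Moreover $Z(0,z)=z$ and $\partial_uZ(0,z)=\mu(z)$. Take $F(u,z)=\Phi(\lambda(Z)u,Z)$. □

By a *ramp* we mean a smooth nondecreasing function on $[0,1]$ that equals 0 near 0 and 1 near 1.

**Lemma 4 (divergence in the plane)** *If $\sup\eta_kP_k=\infty$, there is a smooth diffeomorphism of $R^2$ for which the iterates (1), (2) starting at $x^0=0$ satisfy $\|x^k\|\to\infty$.*

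**Proof.** Since $P_k$ is unbounded, $\sum\eta_k=\infty$. Choose $\theta_k\in[\eta_k/2,\eta_k[$ with

$$\frac{1+\theta_k}{1-\theta_k}\ge e^{-2^{-k}}\,\frac{1+\eta_k}{1-\eta_k}.\tag{7}$$

Choose ramps $\psi_k$ with $\sup_s\theta_k\psi_k(s)/s<\eta_k$. This holds if $\psi_k$ rises close enough to $s=1$. Fix another ramp $\chi$ and a constant $C$ with $\chi(s)+\chi'(s)\le Cs$.

*Construction.* We define functions $a,\beta,q,g$ of $z$ with $g'=-\beta$, and put $p=qg$. For $z\le z_0=0$ let $a=\beta=1$, $q=0$ and $g=1-z$. Suppose the functions are defined up to $z_k$, with values $a_k,\beta_k,q_k,g_k$ there. With $t_k$ as specified below, set

$$z_{k+1}=z_k+t_kg_k/\beta_k,\qquad s=\frac{z-z_k}{z_{k+1}-z_k}.$$

Let $\tau=2^{-q_k-3}$. If

$$\beta_k\le\tau/2\qquad\text{and}\qquad C\beta_k/a_k<\tau\eta_k,\tag{8}$$

we continue on $[z_k,z_{k+1}]$ by a *push step*,

$$t_k=\tau,\qquad a=a_k,\qquad\beta=\beta_k,\qquad q=q_k+\chi(s).$$

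Otherwise we continue by a *stretch step*,

$$t_k=2^{-k-3},\qquad a=a_k(1+\theta_k\psi_k(s)),\qquad\beta=\beta_k(1-\theta_k\psi_k(s)),\qquad q=q_k.$$

The integer $q_k$ counts the previous push steps, so $\sum t_k\le1/2$. Since $g_{k+1}\ge(1-t_k)g_k$, we have $g\ge1/2$ throughout.

There are infinitely many push steps. Otherwise $\tau$ would eventually be constant, while $\beta_k\to0$ and, by (7), $a_k/\beta_k\ge cP_k$ for some $c>0$. Then (8) would hold at some later index, a contradiction. Each push step increases $z$ by at least one and $q$ by one. Hence $z_k\to\infty$, the functions are defined and smooth on $R$, and $p(z)\to\infty$ as $z\to\infty$.

*Assumptions of Lemma 3.* From $p'=q'g-q\beta\ge-q\beta$ we obtain

$$\kappa'\ge\beta\Big(1-\frac{q}{4\sqrt{1+q^2g^2}}\Big)\ge\beta\Big(1-\frac1{4g}\Big)\ge\frac\beta2>0.$$

Also $\kappa=z-1$ for $z\le0$, and $\kappa\to\infty$ as $z\to\infty$.

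*The iteration.* Any map supplied by Lemma 3 has

$$J(0,z)=\begin{pmatrix}a&q'g-q\beta\\0&-\beta\end{pmatrix}.$$

At $x^k=(0,z_k)$ we have $q'=0$. Thus $\Delta x^k=(0,g_k/\beta_k)$ and $x^{k+1}=x^k+t_k\Delta x^k$. Between these two points,

$$J_k^{-1}J(0,z)-I=\begin{pmatrix}a/a_k-1&\big(q'g-(q-q_k)\beta\big)/a_k\\0&\beta/\beta_k-1\end{pmatrix}.\tag{9}$$

In a stretch step this matrix has norm $\theta_k\psi_k(s)$. In a push step its norm is at most

$$\frac{\beta_k}{a_k}\Big(\frac{\chi'(s)}{\tau}+\chi(s)\Big)\le\frac{C\beta_k}{\tau a_k}\,s.$$

In both cases $h(x^k,t_k\Delta x^k)<\eta_k$.

It remains to make $t_k$ maximal. Add to $a$ a multiple $\lambda_k\ge0$ of a nonnegative bump function supported in $]z_k,z_{k+1}[$. This changes only the upper left entry of (9), and only in step $k$. The value $h(x^k,t_k\Delta x^k)$ is continuous and unbounded in $\lambda_k$, so it can be made equal to $\eta_k$. Do this for every $k$, and apply Lemma 3 to the modified $a$. Rule (2) then selects exactly the stepsizes $t_k$. □

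The Example and Lemma 4 complete the proof of Theorem 1.

**Remark** Independence of the problem is costly. Under (5), the differences $P_{k+1}-P_k=2\eta_kP_k/(1-\eta_k)$ are bounded, so $2\sum_{j<k}\eta_j\le\ln P_k\le\ln k+O(1)$. For the map in the Example, started at $(R,0)$ with $R$ large, every sequence satisfying (5) thus needs at least a constant times $e^R$ steps to reach $x_1<1$.

## 5. THE SHORTEST CYCLES

In this section $\eta_k=\eta\in\,]0,1[$ is constant. A *cycle of length $m$* is a sequence of iterates with $x^m=x^0$ and $F(x^0)\ne0$. Put

$$\rho=\frac{1+\eta}{1-\eta},\qquad N=\Big\lfloor\frac{\ln(3/\eta)}{\ln(1+\eta)}\Big\rfloor+1,\qquad L=\Big\lfloor\frac\pi{2\eta}\Big\rfloor+1.$$

**Theorem 2 (length of cycles)**

*(a) In any dimension, every cycle of (1) whose steps satisfy $h(x^k,t_k\Delta x^k)\le\eta$ has*

$$\eta^2\rho^{\lceil m/2\rceil}\ge4.\tag{10}$$

*(b) For $n\ge2$, method (1), (2) has a cycle of length $4(N+1)$ for some smooth diffeomorphism of $R^n$.*

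*(c) For $n\ge4$, it has a cycle of length $2(N+L+1)$ for some smooth diffeomorphism of $R^n$.*

*In particular, for $n\ge4$ the least length of a cycle of (1), (2), over all smooth diffeomorphisms of $R^n$, is*

$$\frac2\eta\ln\frac1\eta+O\Big(\frac1\eta\Big)\qquad(\eta\to0).$$

The last statement follows from (a) and (c), because $\ln\rho=2\eta+O(\eta^3)$ and $\ln(1+\eta)=\eta+O(\eta^2)$. Table 1 evaluates (10). Two-cycles are excluded for all $\eta\le3/4$, and the tolerance $1/2$ of [3] also excludes the lengths three and four.

| $\eta$ | 3/4 | 1/2 | 1/4 | 1/10 | 1/100 |
|---|---|---|---|---|---|
| $m\ge$ | 3 | 5 | 17 | 59 | 1059 |

*Table 1* Lower bounds on the length of a cycle

### 5.1. A COMMON LEVEL FUNCTION

We use the level function that lies halfway, in the sense of the matrix geometric mean [2], between the natural level functions at two opposite points of the cycle.

**Proof of Theorem 2(a).** Let $j=\lfloor m/2\rfloor$. Write $J_0^{-1}J_j=SU$ with $S$ symmetric positive definite and $U$ orthogonal, and put $A=S^{-1/2}J_0^{-1}$. The Cauchy–Schwarz inequality gives $\|S^{\pm1/2}v\|^2\le\|v\|\,\|S^{\pm1}v\|$. For $M=J_0^{-1}J_k$ it follows that

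$$\|S^{-1/2}M\|^2\le\|M\|\,\|S^{-1}M\|,\qquad\|M^{-1}S^{1/2}\|^2\le\|M^{-1}\|\,\|M^{-1}S\|.$$

Multiplying these inequalities, we obtain

$$\operatorname{cond}(AJ_k)^2\le\operatorname{cond}(J_0^{-1}J_k)\operatorname{cond}(J_j^{-1}J_k)\le\rho^{\lceil m/2\rceil}.$$

The last step uses (3) along the half of the cycle that contains $x^k$. If (10) fails, then $\eta\operatorname{cond}(AJ_k)<2$ for all $k$. By (4), $\|AF(x^m)\|<\|AF(x^0)\|$, which is impossible. □

### 5.2. REALIZATION OF PRESCRIBED ITERATES

As is customary in worst-case analysis, see e.g. [4], [11], we choose the iterates first and interpolate afterwards. Indices are taken modulo $m$. We prescribe points $x^k$, values $y^k$, matrices $J_k$ with positive determinant, and stepsizes $t_k\in\,]0,1]$. With $d^k=x^{k+1}-x^k\ne0$, we require

$$J_kd^k=-t_ky^k,\tag{11}$$

$$\|J_k^{-1}J_{k+1}-I\|<\eta,\qquad\big\|J_k^{-1}\big(y^{k+1}-(1-t_k)y^k\big)\big\|<\frac\eta2\|d^k\|.\tag{12}$$

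Let $\Gamma$ be the closed polygon with vertices $x^k$. We write $h_f$ for the quantity $h$ formed with a map $f$.

**Lemma 5 (interpolation)** *If $\Gamma$ is simple and (11), (12) hold, there is a smooth map $f$ near $\Gamma$ with $f(x^k)=y^k$, $f'(x^k)=J_k$ and $h_f(x^k,d^k)<\eta$ for all $k$.*

**Proof.** Fix $k$ and write

$$d=d^k,\qquad G=J_k^{-1}J_{k+1}-I,\qquad r=J_k^{-1}\big(y^{k+1}-(1-t_k)y^k\big).$$

For small $\delta>0$ choose a ramp $\psi$ that vanishes on $[0,1-\delta]$. Choose also a smooth $\varphi$ supported in $]0,1-\delta[$ with $0\le\varphi(s)\le s$ and $\int\varphi\ge1/2-2\delta$. Put

$$E(s)=\varphi(s)B+\psi(s)G,\qquad B=\frac{\big(r-(\int\psi)\,Gd\big)\,d^T}{\|d\|^2\int\varphi}.$$

Then $\int_0^1E(s)d\,ds=r$. As $\delta\to0$ we have $\|B\|\to2\|r\|/\|d\|<\eta$. For small $\delta$, therefore,

$$\sup_s\frac{\|E(s)\|}{s}\le\max\Big(\|B\|,\frac{\|G\|}{1-\delta}\Big)<\eta.$$

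Extend $E$ by constants beyond $[0,1]$. For $v\perp d$ define

$$f(x^k+sd+v)=y^k+\int_0^sJ_k(I+E(\xi))\,d\;d\xi+J_k(I+E(s))v.\tag{13}$$

On the edge, $f'=J_k(I+E(s))$. Near each end point $x^i$, $i\in\{k,k+1\}$, the map equals $y^i+J_i(x-x^i)$, by (11) and the choice of $B$. Since $\Gamma$ is simple, the definitions for the different edges fit together on a thin neighbourhood of $\Gamma$. □

To extend $f$ we use three standard facts from differential topology.

- (T1) Consider an orientation preserving smooth embedding of a compact, smoothly bounded planar annulus into $R^2$. If it takes the inner boundary to the inner boundary, it extends to a diffeomorphism of $R^2$. This is the smooth Schoenflies theorem combined with the uniqueness of collars, cf. [7, Chapters 8 and 9].
- (T2) Let $U\subset R^n$ be open. Two smooth maps $U\to R^n$ with nonsingular Jacobians can be joined through such maps if their Jacobians are homotopic as maps $U\to GL(n)$ (Phillips [8]).
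- (T3) Let a smooth family of embeddings of an open set $U\subset R^n$ into $R^n$ start at the inclusion. Near any compact subset of $U$, it agrees with a family of diffeomorphisms of $R^n$ (isotopy extension, [7, Section 8.1]).

We also use general position in the following form. A family of affine subspaces of codimension $n$ that depends smoothly on fewer than $n$ parameters covers a set of measure zero.

**Lemma 6 (extension from a polygon)** *Let $f$ have the properties stated in Lemma 5 and be injective on $\Gamma$. Assume one of the following:*

*(A) $n=2$, and both $\Gamma$ and $f(\Gamma)$ are traversed counterclockwise;*

*(B) $n\ge4$, and the closed polygon with vertices $J_k$ is contractible in $GL(n)$.*

*Then the points $x^k$ form a cycle of (1), (2) for some smooth diffeomorphism of $R^n$.*

**Proof.** For each edge, add to $f$ a term $\lambda_k\,b(x)\,\nu\nu^T(x-x^k)$. Here $\nu\perp d^k$ is a unit vector, and $b$ is a bump function on a small ball around the midpoint of the edge. The values on $\Gamma$ and the Jacobians at the vertices do not change. As in Lemma 4, we can choose $\lambda_k$ so that $h_f(x^k,d^k)=\eta$. By (11), it now suffices to find a diffeomorphism that agrees with $f$ near $\Gamma$.

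On edge $k$, the Jacobian $f'$ stays in the convex set $\{J_k(I+E):\|E\|<1\}\subset GL(n)$. Hence $\det f'>0$ on $\Gamma$, and the loop $f'|_\Gamma$ is homotopic to the polygon with vertices $J_k$. Being injective on the compact set $\Gamma$, the map $f$ embeds a neighbourhood of $\Gamma$.

In case (A), $f$ preserves orientation and takes the inner side of $\Gamma$ to the inner side of $f(\Gamma)$. Apply (T1) to a thin annulus around $\Gamma$.

In case (B), apply (T2) on a thin neighbourhood that deformation retracts to $\Gamma$. It gives a family $f_\lambda$, $0\le\lambda\le1$, with nonsingular Jacobians, from the inclusion to $f$. Near $\Gamma$ we may take it smooth in $\lambda$. Replace it by

$$f_\lambda(x)+\lambda(1-\lambda)Mx$$

with a small matrix $M$. The Jacobians remain nonsingular on $\Gamma$. For $0<\lambda<1$ and distinct $x,x'\in\Gamma$, the matrices $M$ for which $x$ and $x'$ have the same image form an affine subspace of codimension $n$. There are only three parameters $\lambda,x,x'$, and $n\ge4$. So for almost every small $M$, all maps of the family are injective on $\Gamma$. By compactness they embed a common neighbourhood of $\Gamma$, and (T3) applies. □

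### 5.3. CONSTRUCTION OF THE CYCLES

Both constructions alternate two phases. Many short steps exchange the large and the small singular value of the Jacobian, while the residual hardly changes. One full step then moves the residual to another coordinate axis.

Put $\sigma=\sqrt{3/\eta}$, and define $\theta$ by $(1+\theta)^N=\sigma^2$. Then $\theta<\eta$. Let $Q(\alpha)$ denote the rotation of the plane by $\alpha$, and set

$$H_i=\operatorname{diag}\big(\sigma(1+\theta)^{-i},\ \sigma^{-1}(1+\theta)^i\big),\qquad0\le i\le N,$$

$$H_{N+i}=H_N\,Q\Big(\frac{i\pi}{2L}\Big),\qquad0\le i\le L.$$

Thus $H_0=\operatorname{diag}(\sigma,1/\sigma)$ and $H_N=\operatorname{diag}(1/\sigma,\sigma)$. Neighbouring matrices satisfy the first inequality of (12) in either order, since $\theta<\eta$ and $\pi/(2L)<\eta$. Let $\tau>0$ be so small that $(1-\tau)^{N+L}>2/3$.

**Proof of Theorem 2(b).** It suffices to treat $n=2$. For $0\le i\le N$ take $J_i=H_i$ and $y^i=(1-\tau)^ie_1$, with $t_i=\tau$ for $i<N$ and $t_N=1$. Obtain three further blocks by repeatedly applying $y\mapsto Ry$, $J\mapsto RJR^{-1}$, where $R=Q(\pi/2)$. Note that $J_{N+1}=RH_0R^{-1}=J_N$.

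Define $d^k$ by (11). All edges of the first block point in the direction $-e_1$, so $\Gamma$ is a square, traversed counterclockwise. For the short steps, the left side of the second inequality in (12) is zero. For the full steps that inequality reads

$$\frac1\sigma<\frac\eta2(1-\tau)^N\sigma,\tag{14}$$

which holds by the choice of $\sigma$ and $\tau$.

Consider the map (13) on the first side of the square. On a short edge, $G$ is diagonal and $r=0$, so $E(s)d$ is parallel to $d$. The image therefore moves along the first axis, strictly towards the origin. On the last edge $G=0$, and the image is $(1-s)y^N+\gamma(s)e_2$ with a ramp $\gamma$.

Thus the first coordinate decreases strictly along the side. Without its end point $e_2$, the image of the side lies in $\{y_1>0,\ y_2\ge0\}$. The four rotated copies of this quadrant are disjoint. Hence $f$ is injective on $\Gamma$, and $f(\Gamma)$ winds once counterclockwise around the origin. Lemma 6(A) applies. □

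**Proof of Theorem 2(c).** Let $l=N+L$ and $m=2(l+1)$. We begin in the plane. For $0\le i\le l$ put

$$J_i=H_i,\quad y^i=(1-\tau)^ie_1,\qquad J_{l+1+i}=H_{l-i},\quad y^{l+1+i}=(1-\tau)^ie_2.$$

Let $t_l=t_{m-1}=1$, and $t_k=\tau$ otherwise. Define $d^k$ by (11). The two full steps are

$$d^l=(1-\tau)^l\sigma e_2=-d^{m-1}.$$

Since $\|H_l^{-1}e_2\|=\|H_0^{-1}e_1\|=1/\sigma$, conditions (12) hold as in (14), with $l$ in place of $N$. The matrices run along a path and back, so their polygon is contractible. Three small perturbations remain.

*Closing the polygon.* The full steps cancel, so $\sum d^k=O(\tau)$. Subtract this sum from $d^{m-1}$. Restore (11) for $k=m-1$ by the correction

$$J_k\ \longmapsto\ J_k-\frac{(J_kd^k+t_ky^k)(d^k)^T}{\|d^k\|^2},\tag{15}$$

which is $O(\tau)$. The affected inequalities in (12) hold with margins that stay positive as $\tau\to0$. So for small $\tau$ they persist, and so does contractibility. Fix such a $\tau$.

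*Making the polygon simple.* Embed the data in $R^n$, extending each $J_k$ by an identity block. Move the vertices slightly so that no four are coplanar, and apply (15) for all $k$. For a small enough displacement, (12) and contractibility are preserved. Now $\Gamma$ is simple, and Lemma 5 provides a map $f$.

*Making $f$ injective on $\Gamma$.* Replace $f$ by

$$f(x)+(Mx+c)\prod_k\|x-x^k\|^2.$$

The values and Jacobians at the vertices do not change, and $h_f<\eta$ persists for small $(M,c)$. Distinct vertices have distinct images $y^k$. For any other pair of distinct points of $\Gamma$, equality of the images defines an affine subspace of codimension $n$ in the variables $(M,c)$. These pairs depend on two parameters, so almost every small $(M,c)$ gives injectivity. Lemma 6(B) applies. □

## 6. THE PRACTICAL VERSION OF THE RMT

For computations, [3, Section 5] replaces $\omega_1$ by

$$\omega_3(t)=\frac{2\,\big\|J_k^{-1}\big(F(x^k+t\Delta x^k)-(1-t)F(x^k)\big)\big\|}{t^2\|\Delta x^k\|^2}.$$

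A stepsize is accepted if $t\,\omega_3(t)\|\Delta x^k\|$ lies in a prescribed interval around $\eta$. The first trial in step $k\ge1$ is $\min\big(1,\eta/(\omega_3\|\Delta x^k\|)\big)$, with $\omega_3$ taken from the previous step. The authors of [3] expressed the hope that this test, too, could be shown to exclude cycles, perhaps with a smaller $\eta$. The following example, in the spirit of [1], shows that it cannot.

**Lemma 7 (two-cycles for every tolerance)** *For $\eta>0$ let*

$$F(u,v)=\big(u\,e^{1-b},\ b\big),\qquad b=\frac v\eta+\frac{u^2+3}4.$$

*Then $F$ is an analytic diffeomorphism of $R^2$. Full Newton steps exchange the points $(1,0)$ and $(-1,0)$, and both steps satisfy $\omega_3(1)\|\Delta x\|=\eta$. The practical RMT, started at either point with trial stepsize one, cycles forever.*

**Proof.** The map is the composition of the diffeomorphisms $(u,v)\mapsto(u,b)$ and $(u,b)\mapsto(ue^{1-b},b)$. We have

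$$F(\pm1,0)=(\pm1,1),\qquad J(\pm1,0)=\begin{pmatrix}1/2&\mp1/\eta\\\pm1/2&1/\eta\end{pmatrix}.$$

Hence $\Delta x=(\mp2,0)$ and $J(\pm1,0)^{-1}F(\mp1,0)=(0,\eta)$. This gives $\omega_3(1)\|\Delta x\|=\eta$. The full step is accepted, and the next trial stepsize is again one. □

## 7. CONCLUSIONS

For $C^2$ diffeomorphisms of $R^n$, $n\ge2$, and tolerances in $]0,1[$ fixed in advance, condition (5) decides whether the exact RMT converges globally. The choice $\eta_k=1/(2k+2)$ gives convergence and eventual full steps without knowledge of any Lipschitz constant or condition number. Every sequence with this global guarantee is exponentially slow on a simple example, so an efficient guaranteed method must adapt its tolerances to the run.

A constant tolerance excludes only short cycles. For $n\ge4$ the shortest cycle has length $(2/\eta)\ln(1/\eta)+O(1/\eta)$. For $n=2,3$ the order is the same, but we have only placed the leading constant between 2 and 4. The practical test does not exclude even two-cycles. All of these are worst-case statements, and they do not conflict with the good numerical experience reported in [3].
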